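# Admissibility and minimaxity of Bayes estimators for a mean matrix with independent nonnormal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma (2008) proposed a hierarchical Bayes estimator of a $p\times m$ mean matrix. Under quadratic loss and normal errors it is admissible and minimax when the prior exponent satisfies $0<a\le m-3p-1$. This paper shows that normality can be dropped at a cost that does not depend on the dimensions. If the errors are independent with mean zero, variance one and fourth moments at most $\kappa$, the same estimator is minimax for $0<a\le m-3p-1-C_0\kappa$, where $C_0$ is an absolute constant. For $\kappa>3$ it is also admissible in the model where the error distribution is unknown. A cost linear in $\kappa$ cannot be avoided for large $\kappa\le m$, and no such error distribution permits $a>m-3p-1$. Corresponding conditions are given for unequal variances and for errors with only three moments.

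*AMS subject classifications:* primary 62C20; secondary 62C10; 62C15; 62J07

*Keywords:* Admissibility; Bayes estimation; Brascamp–Lieb inequality; Minimaxity; Nonnormal errors; Quadratic loss; Robustness; Shrinkage estimator

## 1. Introduction

Let $X=(x_{ij})$ be a $p\times m$ random matrix, $p\le m$, of the form
$$X=\Theta+Z, \tag{1.1}$$
where $\Theta=(\theta_{ij})$ is unknown and the errors $z_{ij}$ are independent with mean zero and variances $\sigma_{ij}^2$. An estimator $\delta$ of $\Theta$ is evaluated by the risk $R(\delta,\Theta)=E\|\delta-\Theta\|^2$, where $\|\cdot\|$ is the Frobenius norm. For $v\ge1$ and $\kappa\ge1$, denote by $\mathcal P(v,\kappa)$ the class of such error distributions for which
$$\sum_{j=1}^m\sigma_{ij}^2=m,\qquad \sigma_{ij}^2\le v,\qquad E\min\{z_{ij}^4,\sqrt m\,|z_{ij}|^3\}\le\kappa \tag{1.2}$$
for all $i$ and $j$. Thus $v=1$ is the case of unit variances, and the last condition holds whenever $Ez_{ij}^4\le\kappa$. The errors may be skewed or discrete, and they need not be identically distributed. Under each of these distributions $X$ is minimax with constant risk $mp$, by the argument of Girshick and Savage [5] applied to every entry.

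For standard normal errors, Efron and Morris [3] improved on $X$ by shrinking its singular values. Tsukuma [18] obtained a Bayes estimator of this kind from a matrix version of the prior of Strawderman [17],
$$\Theta\mid\Lambda\sim\mathcal N_{p\times m}\big(0,(\Lambda^{-1}-I_p)\otimes I_m\big),\qquad \pi(\Lambda)\propto|\Lambda|^{a/2-1}\quad(0<\Lambda<I_p).$$
Here $a>-m$, and inequalities between symmetric matrices refer to the positive definite order. The prior is proper for $a>0$. Put
$$k=m+a+p-1,\qquad S=XX^t .$$
The posterior mean under the normal likelihood is
$$\delta^{BJ}=X-\Phi(S)X,\qquad
\Phi(S)=\frac1{h(S)}\int_{0<\Lambda<I_p}\Lambda\,|\Lambda|^{(k-p-1)/2}e^{-\operatorname{tr}\Lambda S/2}\,(d\Lambda), \tag{1.3}$$
where $h(S)$ is the same integral without the factor $\Lambda$. The main result of [18], its Proposition 2.1, states that $\delta^{BJ}$ is minimax for $-m<a\le m-3p-1$, and admissible as well if $a>0$.

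Further minimax Bayes procedures for a mean matrix were given by Matsuda and Komaki [10], Tsukuma and Kubokawa [20], Matsuda and Strawderman [12] and Matsuda et al. [11], all for normal errors. The robustness results of Kubokawa and Srivastava [8] and Tsukuma [19] concern elliptically contoured errors, whose entries are independent only in the normal case. For a mean vector, Shinozaki [15] treated independent nonnormal coordinates and Xu [21] treated sign-invariant distributions. Fathi et al. [4] bounded the risk of the James–Stein estimator by means of Stein kernels and zero biasing. Matrix denoising with independent nonnormal errors has also been studied in the large-matrix limit; see, for instance, [7]. These works do not show whether an admissible estimator that shrinks singular values stays minimax, in finite dimensions and at every $\Theta$, when the errors are merely independent.

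We show that $\delta^{BJ}$ does so without modification. There is an absolute constant $C_0$ such that $\delta^{BJ}$ is minimax under every distribution in $\mathcal P(v,\kappa)$ whenever
$$|a+p-1|\le m-2v(p+1)-C_0\kappa . \tag{1.4}$$
For unit variances and proper priors this condition reads
$$0<a\le m-3p-1-C_0\kappa .$$
So the normal range is shortened by an amount that is free of $m$ and $p$, even when $p$ is proportional to $m$. Our value of $C_0$ is large and has not been optimized, and the result gives no information for small $m$.

Section 2 studies the posterior distribution of $\Lambda$. Its key result is a covariance inequality whose leading constant is close to that of a Wishart distribution, uniformly in $p$. This yields a differential inequality for each entry of $\Phi(S)X$. In Section 3 the differential inequality takes the place of the identity of Stein [16] and gives minimaxity. We then prove admissibility with the error distribution unknown, and examine the sharpness of the upper bound on $a$ and of the moment condition.

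## 2. Posterior distribution of the shrinkage matrix

### 2.1. Basic properties

Write $E_S$, $\operatorname{Var}_S$ and $\operatorname{Cov}_S$ for moments of $\Lambda$ under the density in (1.3), so that $\Phi=\Phi(S)=E_S\Lambda$. These moments are smooth in $S$ because $\Lambda$ is bounded. For orthogonal $U$, replacing $S$ by $USU^t$ replaces $\Lambda$ by $U\Lambda U^t$. It is therefore enough to consider $S=F=\operatorname{diag}(f_1,\dots,f_p)$ with $f_\alpha\ge0$.

In this case the distribution of $\Lambda=(\lambda_{\alpha\beta})$ is invariant under conjugation by diagonal sign matrices. Hence $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_p)$ with $0<\phi_\alpha<1$. For the same reason the $\lambda_{\alpha\beta}$, $\alpha<\beta$, have mean zero and are uncorrelated with each other and with the diagonal entries.

**Lemma 2.1.** *For $a>-m$,*
$$\phi_\alpha\ge\frac{k}{f_\alpha+k+p+1},\qquad f_\alpha\phi_\alpha\le k. \tag{2.1}$$
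*If $F>0$, then $f_\alpha\phi_\alpha=E[w_{\alpha\alpha}\mid W<F]$, where $W=(w_{\alpha\beta})$ has the Wishart distribution $\mathcal W_p(k,I_p)$.*

**Proof.** By continuity we may assume $F>0$. The substitution $W=F^{1/2}\Lambda F^{1/2}$ gives the last assertion and shows that $h(F)\propto|F|^{-k/2}\Pr(W<F)$. This probability is nondecreasing in $f_\alpha$, so $\phi_\alpha=-2\,\partial\log h/\partial f_\alpha\le k/f_\alpha$.

Let $e_\alpha$ be the $\alpha$-th unit vector, put $D=e_\alpha e_\alpha^t$, and consider the flow
$$\dot\Lambda=(I_p-\Lambda)D\Lambda+\Lambda D(I_p-\Lambda).$$
Along it, $\log|\Lambda|$ and $\log|I_p-\Lambda|$ have the bounded derivatives $2(1-\lambda_{\alpha\alpha})$ and $-2\lambda_{\alpha\alpha}$. The flow therefore maps $\{0<\Lambda<I_p\}$ onto itself. Its divergence is $(p+1)(1-2\lambda_{\alpha\alpha})$. Changing variables by the flow in $h(F)$ and differentiating at time zero gives
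$$\sum_\beta f_\beta E_F\lambda_{\alpha\beta}^2=(f_\alpha+k+p+1)\phi_\alpha-k. \tag{2.2}$$
The left side is nonnegative, which proves the lower bound. ■

Identity (2.2) is a form of the differential equations for the confluent hypergeometric function of a matrix argument [13, Section 7.5]. From now on we write
$$\omega_\alpha=1-f_\alpha\phi_\alpha/k\in[0,1].$$
Lemma 2.1 also gives $\|\Phi X\|^2\le k\operatorname{tr}\Phi\le kp$, so $\delta^{BJ}$ has finite risk.

**Remark 2.1.** The proof in [18] integrates over the diagonal of $\Lambda$ and its correlation matrix separately. For $p\ge2$ the constraint $\Lambda<I_p$ does not factor in this way. At $X=0$ that calculation gives $\phi_\alpha=k/(k+2)$, whereas (2.2) gives $k/(k+p+1)$. The proposition itself is correct. By (2.2), the divergence of $X\mapsto\Phi X$ is
$$m\operatorname{tr}\Phi-E_S\operatorname{tr}\Lambda S\Lambda+\operatorname{tr}\Phi S\Phi=(m-p-1)\operatorname{tr}\Phi+k\sum_\alpha\omega_\alpha(1-\phi_\alpha).$$
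Stein's identity then bounds the normal risk by $mp-(m-3p-1-a)E\operatorname{tr}\Phi$.

### 2.2. Covariance inequalities

We use two classical results.

- Prékopa's theorem [14] states that integrating a log-concave function over some of its variables leaves a log-concave function.
- The Brascamp–Lieb inequality [2] concerns a density proportional to $e^{-V}$ on an open convex set, where $V$ is smooth with positive definite Hessian. It states that $\operatorname{Var}g\le E[\nabla g^t(\nabla^2V)^{-1}\nabla g]$ for smooth $g$ of finite variance.

Applied to the whole of $\Lambda$, the second result has $k-p-1$ in place of the Wishart constant $k$. This is too weak when $p$ is comparable with $m$. We therefore apply it to a principal block, following the second-derivative argument for marginals in [2].

**Lemma 2.2.** *Let $k\ge p+2$ and $1\le r\le p$. Partition $F=\operatorname{diag}(F_1,F_2)$, where $F_1$ is $r\times r$ and $F_2>0$. Let $N=\operatorname{diag}(N_1,N_2)$ with $N_1$ symmetric and $N_2$ diagonal, and let $\Lambda_{11}$ be the leading $r\times r$ block of $\Lambda$. Then*
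$$\operatorname{Var}_F(\operatorname{tr}N\Lambda)\le\frac{2}{k-r-1}E_F\operatorname{tr}N_1\Lambda_{11}N_1\Lambda_{11}+2k\operatorname{tr}N_2^2F_2^{-2}. \tag{2.3}$$
*For $r=p$ the second block is absent.*

**Proof.** Make the change of variables
$$\Lambda_{21}=F_2^{-1/2}Y\Lambda_{11}^{1/2},\qquad \Lambda_{22}=F_2^{-1/2}(W+YY^t)F_2^{-1/2}.$$
The Jacobian is $|F_2|^{-(p+1)/2}|\Lambda_{11}|^{(p-r)/2}$, and $|\Lambda|=|\Lambda_{11}||W|/|F_2|$. By Schur complements, $0<\Lambda<I_p$ is equivalent to $0<\Lambda_{11}<I_r$, $W>0$ and $W+Y(I_r-\Lambda_{11})^{-1}Y^t<F_2$. These conditions can be written as
$$\Lambda_{11}>0,\qquad W>0,\qquad \begin{pmatrix}I_r-\Lambda_{11}&Y^t\\ Y&F_2-W\end{pmatrix}>0. \tag{2.4}$$
It follows that
$$h(F)=|F_2|^{-k/2}\int_{0<\Lambda_{11}<I_r}|\Lambda_{11}|^{(k-r-1)/2}e^{-\operatorname{tr}F_1\Lambda_{11}/2}H(\Lambda_{11},F_2)\,(d\Lambda_{11}), \tag{2.5}$$
where $H$ is the integral of $|W|^{(k-p-1)/2}e^{-\operatorname{tr}(W+YY^t)/2}$ over the pairs $(W,Y)$ satisfying (2.4). The set (2.4) is convex in $(\Lambda_{11},F_2,W,Y)$. By Prékopa's theorem, $H$ is jointly log-concave.

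Formula (2.5) remains true with $F+sN$ in place of $F$ for small $|s|$. Let $\psi(s)$ be the logarithm of the integral in it, and write the integrand as $e^{-V}$, where
$$V=-\frac{k-r-1}2\log|\Lambda_{11}|+\frac12\operatorname{tr}(F_1+sN_1)\Lambda_{11}-\log H(\Lambda_{11},F_2+sN_2).$$
Differentiating $\log h(F+sN)$ twice gives
$$\tfrac14\operatorname{Var}_F(\operatorname{tr}N\Lambda)=\tfrac k2\operatorname{tr}N_2^2F_2^{-2}+\psi''(0). \tag{2.6}$$

Suppose first that $\log H$ is smooth up to the boundary. Let $d^2V(\Delta,1)$ be the second derivative of $V$ in the direction $(\Delta,1)$ of the variables $(\Lambda_{11},s)$. With moments taken under the density proportional to $e^{-V(\cdot,s)}$, the Brascamp–Lieb inequality gives
$$\psi''(s)=\operatorname{Var}(\partial_sV)-E\,\partial_s^2V\le-E\min_\Delta d^2V(\Delta,1).$$
Since $-\log H$ is convex,
$$d^2V(\Delta,1)\ge\frac{k-r-1}2\operatorname{tr}\Lambda_{11}^{-1}\Delta\Lambda_{11}^{-1}\Delta+\operatorname{tr}N_1\Delta\ge-\frac{\operatorname{tr}N_1\Lambda_{11}N_1\Lambda_{11}}{2(k-r-1)}.$$
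Therefore
$$\psi''(s)\le\frac{E\operatorname{tr}N_1\Lambda_{11}N_1\Lambda_{11}}{2(k-r-1)}. \tag{2.7}$$

In general, restrict $H(\Lambda_{11},F_2+sN_2)$ to $\{0<\Lambda_{11}<I_r,\ |s|<s_0\}$ for a small $s_0$, and extend it by zero. Convolve it in $(\Lambda_{11},s)$ with Gaussian kernels whose variances tend to zero. The resulting functions are smooth, positive and log-concave, and they converge boundedly to $H$ on this open set. Hence (2.7) holds in the limit in the sense of distributions. Both sides are continuous in $s$, so it holds at $s=0$. Together with (2.6) this proves (2.3). ■

For the rest of this section we assume
$$k\ge2(p+1),\qquad k\ge1400, \tag{2.8}$$
and $C$ denotes an absolute constant that may change from line to line.

**Lemma 2.3.** *Assume (2.8). Let $0\le n\le p$ and $K=k-n-229$, so that $K\ge k/3$. Let $J$ be a nonempty set of at most $n+224$ indices that contains every $\alpha$ with $f_\alpha<k/4$. Then every symmetric $N=(\nu_{\alpha\beta})$ of rank at most two satisfies*
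$$\operatorname{Var}_F(\operatorname{tr}N\Lambda)\le\frac2K\operatorname{tr}N\Phi N\Phi+\frac{112}k\sum_{\alpha\notin J}\omega_\alpha\phi_\alpha^2\nu_{\alpha\alpha}^2. \tag{2.9}$$

**Proof.** First apply Lemma 2.2 with $N_2=0$, in which case the condition $F_2>0$ can be removed by continuity. For $r=1$ it gives $E_F\lambda_{\alpha\alpha}^2\le\phi_\alpha^2(k-2)/(k-4)$. For $r=2$ and an off-diagonal $N_1$ it gives $(k-4)E_F\lambda_{\alpha\beta}^2\le E_F\lambda_{\alpha\alpha}\lambda_{\beta\beta}$. By the Cauchy–Schwarz inequality,
$$E_F\lambda_{\alpha\alpha}^2\le\Big(1+\frac2{k-6}\Big)\phi_\alpha^2,\qquad E_F\lambda_{\alpha\beta}^2\le\frac{\phi_\alpha\phi_\beta}{k-6}\quad(\alpha\ne\beta). \tag{2.10}$$

Put $\bar N=(\bar\nu_{\alpha\beta})=\Phi^{1/2}N\Phi^{1/2}$. The diagonal and off-diagonal parts of $\operatorname{tr}N\Lambda$ are uncorrelated. By (2.10), the off-diagonal part has variance at most
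$$\frac2{k-6}\sum_{\alpha\ne\beta}\bar\nu_{\alpha\beta}^2 .$$
For the diagonal part, apply Lemma 2.2 with $J$ as the first block. Since $k-|J|-1\ge K+4$, (2.10) bounds its variance by
$$\frac2{K+4}\Big\{\sum_{\alpha\in J}\bar\nu_{\alpha\alpha}^2+\frac2{k-6}\Big(\sum_\alpha|\bar\nu_{\alpha\alpha}|\Big)^2\Big\}+\frac2k\sum_{\alpha\notin J}\frac{\bar\nu_{\alpha\alpha}^2}{(1-\omega_\alpha)^2}.$$

The sum $\sum_\alpha|\bar\nu_{\alpha\alpha}|$ is at most the trace norm of $\bar N$, which is at most $\sqrt2\|\bar N\|$ by the rank condition. For $\alpha\notin J$, (2.1) and (2.8) give $1-\omega_\alpha\ge1/7$, so $(1-\omega_\alpha)^{-2}\le1+56\omega_\alpha$. Adding the two variances, we obtain
$$\operatorname{Var}_F(\operatorname{tr}N\Lambda)\le\frac2{K+4}\Big(1+\frac4{k-6}\Big)\|\bar N\|^2+\frac{112}k\sum_{\alpha\notin J}\omega_\alpha\bar\nu_{\alpha\alpha}^2 .$$
Since $k-6\ge K$, this implies (2.9). ■

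The right side of (2.9) is at most $(118/k)\operatorname{tr}N\Phi N\Phi$. In particular, for every $S\ge0$ and all vectors $u$ and $w$,
$$\operatorname{Var}_S(u^t\Lambda w)\le\frac{118}k\,(u^t\Phi u)(w^t\Phi w). \tag{2.11}$$

### 2.3. A differential inequality

Fix a position $(i,j)$. Let $u=e_i$, and let $x$ be the $j$-th column of $X$. Let $n_j$ be the number of eigenvalues of $S-xx^t$ below $k/4$, and put $\rho_j=k/(k-n_j-229)\le3$. Neither number depends on $x$. Define
$$q=u^t\Phi x,\qquad A=u^t\Phi u,\qquad B=\frac{x^t\Phi x}k,\qquad G=A-\frac{u^t\Phi S\Phi u}k,$$
$$M=A-\rho_jAB-GB-\frac{4q^2}k. \tag{2.12}$$
Thus $q$ is the $(i,j)$ entry of $\Phi X$. By Lemma 2.1 the eigenvalues of $X^t\Phi X$ are at most $k$, and
$$0<A\le1,\qquad 0\le G\le A,\qquad 0\le B\le1,\qquad q^2\le kAB.$$
A prime will denote differentiation with respect to $x_{ij}$.

**Lemma 2.4.** *Under (2.8), at every $X$,*
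$$|A'|\le\frac{CA^{3/2}}{\sqrt k},\qquad |M|\le CA,\qquad (M')^2\le\frac{CA}k\,(q'-M). \tag{2.13}$$

**Proof.** Put $y=u^t\Lambda x$. For a fixed function $g$ we have $(E_S\,g(\Lambda))'=-\operatorname{Cov}_S(g(\Lambda),y)$. Hence
$$q'=A-\operatorname{Var}_S y,\qquad A'=-\operatorname{Cov}_S(u^t\Lambda u,y),\qquad kB'=2q-\operatorname{Cov}_S(x^t\Lambda x,y).$$
By (2.11), $\operatorname{Var}_Sy\le118AB$ and $\operatorname{Var}_S(u^t\Lambda u)\le118A^2/k$. This gives the first assertion and also $|q'|\le CA$. The second assertion is immediate from (2.12).

For the third, express $u$ and $x$ in an eigenbasis of $S$ at the given $X$. Let $J$ consist of the indices with $f_\alpha<k/4$, together with the $\min(224,p)$ indices at which $\phi_\alpha x_\alpha^2$ is largest. Since $S\ge S-xx^t$, there are at most $n_j$ indices of the first kind. So Lemma 2.3 applies with $n=n_j$.

Denote the two terms on the right of (2.9) by $Q_1(N)$ and $Q_2(N)$, and put
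$$Q_3(N)=Q_1(N)+Q_2(N)-\operatorname{Var}_S(\operatorname{tr}N\Lambda).$$
Every matrix in the linear span of $uu^t$, $xx^t$ and $N_0=(ux^t+xu^t)/2$ has rank at most two. Thus $Q_1$, $Q_2$ and $Q_3$ are nonnegative quadratic forms on this span.

We have $G=\sum_\alpha\omega_\alpha\phi_\alpha u_\alpha^2$, and $\phi_\alpha x_\alpha^2\le kB/224$ for $\alpha\notin J$. Therefore
$$Q_1(N_0)=\rho_j(AB+q^2/k),\qquad Q_2(N_0)\le GB/2 .$$
Writing $T=q'-M$, we conclude that
$$T\ge Q_3(N_0)+\frac{GB}2+\frac{q^2}k. \tag{2.14}$$

Now let $N$ be $uu^t$ or $xx^t$. In terms of the associated bilinear forms,
$$\operatorname{Cov}_S(\operatorname{tr}N\Lambda,y)=Q_1(N,N_0)+Q_2(N,N_0)-Q_3(N,N_0).$$
The first term equals $2\rho_jq\operatorname{tr}(N\Phi)/k$. Both $Q_2(N)$ and $Q_3(N)$ are at most $118(\operatorname{tr}N\Phi)^2/k$, and both $Q_2(N_0)$ and $Q_3(N_0)$ are at most $T$. By the Cauchy–Schwarz inequality and (2.14), the covariance is at most $C\operatorname{tr}(N\Phi)\sqrt{T/k}$ in absolute value. Hence
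$$|A'|\le CA\sqrt{T/k},\qquad |B'|\le C\sqrt{T/k}. \tag{2.15}$$

Next put $w=u-S\Phi u/k$. Differentiating $G=A-\|X^t\Phi u\|^2/k$ gives
$$G'=-A'-\frac{2Aq}k-2\operatorname{Cov}_S(u^t\Lambda w,y).$$
Since $w^t\Phi w=\sum_\alpha\omega_\alpha^2\phi_\alpha u_\alpha^2\le G$, (2.11) bounds the last covariance in absolute value by $CA\sqrt{GB/k}$. Thus $|G'|\le CA\sqrt{T/k}$ by (2.14) and (2.15).

Finally,
$$M'=(1-\rho_jB)A'-(\rho_jA+G)B'-BG'-8qq'/k .$$
Each term is at most $CA\sqrt{T/k}$ in absolute value. As $A\le1$, the proof is complete. ■

## 3. Admissible and minimax estimation under nonnormal errors

### 3.1. General results

For a centered normal variable, Stein's identity $E[zq(z)]=\sigma^2Eq'(z)$ and the inequality $q'\ge M$ give $E[zq(z)]\ge\sigma^2EM(z)$. For other distributions, $q'$ is averaged under a different law, the zero bias law of Goldstein and Reinert [6] that is used in [4]. The next lemma uses the surplus $q'-M$ to absorb the resulting change in the average of $M$. No bound on $q''$ is needed.

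**Lemma 3.1.** *Let $c\ge1$ and $k>0$. Suppose that $q$, $A$ and $M$ are continuously differentiable functions on the real line with*
$$0<A\le1,\quad |q|\le\sqrt k,\quad |A'|\le\frac{2cA^{3/2}}{\sqrt k},\quad |M|\le cA,\quad (M')^2\le\frac{cA}k(q'-M).$$
*If $z$ has mean zero, variance $\sigma^2\le k$ and a finite third absolute moment, then*
$$E[zq(z)]\ge\sigma^2EM(z)-\frac{c_1}k\Big(\sigma^4+E\min\{z^4,\sqrt k|z|^3\}\Big)EA(z),$$
*where $c_1$ depends only on $c$.*

**Proof.** Put $A_0=A(0)$ and $T=q'-M\ge0$. The function $A^{-1/2}$ is at least one and has Lipschitz constant $c/\sqrt k$. Hence
$$(1+c|t|/\sqrt k)^{-2}\le A(t)/A_0\le(1+c|t|/\sqrt k)^2. \tag{3.1}$$
By Jensen's inequality, $A_0\le(1+c)^2EA(z)$. Define
$$\Gamma(z)=z\{q(z)-q(0)\}-\sigma^2M(z)-(z^2-\sigma^2)M(0),$$
so that $E\Gamma(z)=E[zq(z)]-\sigma^2EM(z)$.

Suppose that $|z|\le\sqrt k$. With $b(s)=z^2(1-s)-\sigma^2$, integration by parts gives
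$$\Gamma(z)=\int_0^1\big\{z^2T(sz)+z\,b(s)M'(sz)\big\}\,ds .$$
Since $|M'|\le\sqrt{cAT/k}$, completing the square shows that the integrand is at least $-cA(sz)b(s)^2/(4k)$. By (3.1),
$$\Gamma(z)\ge-\frac{c(1+c)^2}{4k}(z^4+\sigma^4)A_0. \tag{3.2}$$

Suppose next that $|z|>\sqrt k$. If $4c^2z^2A_0\le k$, the Lipschitz bound gives $A\le4A_0$ between $0$ and $z$, and there $q'\ge M\ge-4cA_0$. If $4c^2z^2A_0>k$, we use $|q(z)-q(0)|\le2\sqrt k$ instead. In either case
$$z\{q(z)-q(0)\}\ge-8c^2A_0|z|^3/\sqrt k .$$
Bounding the other terms of $\Gamma$ by $|M|\le cA$ and (3.1), we obtain
$$\Gamma(z)\ge-\frac{A_0}k\Big\{9c^2\sqrt k|z|^3+2c(1+c)^2\sigma^2z^2\Big\}. \tag{3.3}$$
Taking expectations in (3.2) and (3.3) proves the lemma. ■

We can now prove the main result.

**Proposition 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$|a+p-1|\le m-2v(p+1)-C_0\kappa,$$
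*and put $d=2m-2v(p+1)-k$. Then, for every error distribution in $\mathcal P(v,\kappa)$, every $\Theta$ and every row $i$,*
$$E\sum_{j=1}^m(\delta^{BJ}_{ij}-\theta_{ij})^2\le m-\frac{dk}2\big\{(\Theta\Theta^t+3mI_p)^{-1}\big\}_{ii}<m. \tag{3.4}$$
*In particular, $\delta^{BJ}$ dominates $X$ and is minimax under each of these distributions.*

**Proof.** Take $C_0\ge1400$. The hypothesis says that
$$k\ge2v(p+1)+C_0\kappa,\qquad d\ge C_0\kappa. \tag{3.5}$$
It implies (2.8), as well as $k+p+1\le2m$, $d+k\ge m$ and $\kappa\le m$. Splitting $Ez_{ij}^2$ at $|z_{ij}|=\sqrt m$ gives $\sigma_{ij}^2\le\sqrt\kappa+\kappa/m\le2\sqrt\kappa$. Thus $\sigma_{ij}^4\le4\kappa$ and $\sigma_{ij}^2\le v_0\le k$, where $v_0=\min(v,2\kappa)$.

Write the quantities in (2.12) as $q_{ij}$, $A_i$, $B_j$, $G_i$ and $M_{ij}$. Condition on all errors other than $z_{ij}$. Lemmas 2.4 and 3.1 then give, since $k\le 2m$,
$$E[z_{ij}q_{ij}]\ge\sigma_{ij}^2EM_{ij}-\frac{C\kappa}kEA_i. \tag{3.6}$$

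We next sum over $j$. Let $n$ be the number of eigenvalues of $S$ below $k/4$. By interlacing, $n_j\le n+1$. Moreover $f_\alpha\phi_\alpha\le\min(f_\alpha,k)$, so
$$\sum_jB_j=\frac1k\sum_\alpha f_\alpha\phi_\alpha\le p-\frac{3n}4 .$$
By (2.8) we have $p\le\frac34(k-230)$, and therefore
$$\sum_j\rho_jB_j\le\frac{k(p-3n/4)}{k-n-230}\le\frac{kp}{k-230}\le p+230 .$$
Also $\sum_jq_{ij}^2=k(A_i-G_i)$. It follows from (1.2) and (2.12) that
$$\sum_j\sigma_{ij}^2M_{ij}\ge mA_i-v_0\{(p+234)A_i+pG_i\}. \tag{3.7}$$

The risk in row $i$ is $m+E\sum_j(q_{ij}^2-2z_{ij}q_{ij})$. By (3.6) and (3.7), it is at most
$$m+\Big\{k-2m+2v_0(p+234)+\frac{C\kappa m}k\Big\}EA_i-(k-2v_0p)EG_i .$$
Here $k\ge2v_0p$ and $2v_0(p+234)\le2v(p+1)+932\kappa$. Since $k\le2m$, the risk in row $i$ is at most
$$m-(d-C_1\kappa m/k)\,EA_i$$
for an absolute constant $C_1$ that does not depend on $C_0$.

Both $d$ and $k$ are at least $C_0\kappa$, and one of them is at least $m/2$. Hence $dk\ge C_0\kappa m/2$. With $C_0=\max(1400,4C_1)$, the risk in row $i$ is therefore at most $m-(d/2)EA_i$.

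Finally, Lemma 2.1 gives $\Phi\ge k(S+2mI_p)^{-1}$, and $ES=\Theta\Theta^t+mI_p$. By convexity of the matrix inverse, $E\Phi\ge k(\Theta\Theta^t+3mI_p)^{-1}$. This proves (3.4). ■

If $\Theta$ has rank $r$, summing (3.4) over the rows shows that the risk is reduced by at least $dk(p-r)/(6m)$, however large the nonzero singular values are.

Admissibility in the normal model determines an estimator only up to Lebesgue null sets. Such sets matter when the errors have atoms, so the larger model needs a separate argument.

**Proposition 3.2.** *Let $a>0$ and $\kappa>3$. If an estimator $\delta$ has risk no larger than that of $\delta^{BJ}$ for every $\Theta$ and every error distribution in $\mathcal P(v,\kappa)$, then $\delta=\delta^{BJ}$ everywhere.*

**Proof.** For a set $\mathcal I$ of positions, we claim that, for every fixed $x_{\mathcal I}$, the equality $\delta(x_{\mathcal I},\cdot)=\delta^{BJ}(x_{\mathcal I},\cdot)$ holds almost everywhere in the remaining entries. The proposition is the case where $\mathcal I$ contains all positions. We use induction, assuming the claim for all proper subsets of $\mathcal I$.

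Fix $x_{\mathcal I}$ and $\Theta$. Outside $\mathcal I$, take standard normal errors. At $(i,j)\in\mathcal I$, take a mixture of a small atom at $x_{ij}-\theta_{ij}$ and a normal distribution, adjusted to have mean zero and variance one. If the atom is small enough, the fourth moment is below $\kappa$.

By the induction hypothesis, the two estimators agree almost surely outside the event that all these atoms occur. Comparing their risks therefore gives
$$E\|\delta(x_{\mathcal I},X_{\mathcal I^c})-\Theta\|^2\le E\|\delta^{BJ}(x_{\mathcal I},X_{\mathcal I^c})-\Theta\|^2,$$
where $X_{\mathcal I^c}$ has standard normal errors. This holds for every $\Theta$.

Now take as prior the conditional distribution of $\Theta$ given $X_{\mathcal I}=x_{\mathcal I}$ in the normal hierarchical model. This prior is proper, and $\delta^{BJ}(x_{\mathcal I},\cdot)$ is the corresponding posterior mean. Its Bayes risk is finite, because $\Phi X$ is bounded and $\Theta_{\mathcal I}$ has finite second moments under this prior. The claim follows from the uniqueness of Bayes estimators under quadratic loss [9, Section 4.1]. ■

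For unit variances we obtain the following extension of the result of [18].

**Corollary 3.1.** *Let $\kappa>3$ and $0<a\le m-3p-1-C_0\kappa$. Then $\delta^{BJ}$ is admissible and minimax in the model (1.1) with an unknown error distribution in $\mathcal P(1,\kappa)$.*

For identically distributed errors with variance one and a finite third absolute moment, (1.2) holds with $\kappa=O(\sqrt m)$. Thus, for any fixed $a>0$ and $\varepsilon>0$, $\delta^{BJ}$ is minimax under such errors whenever $m\ge(3+\varepsilon)p$ and $m$ is large enough.

### 3.2. Sharpness of the conditions

The following result is proved in the next subsection.

**Proposition 3.3.** *Let $a>-m$.*

*(i) Suppose that the error distribution belongs to $\mathcal P(v,\kappa)$ and that some row contains $p$ errors of variance $v$, which is automatic for $v=1$. If $a+p-1>m-2v(p+1)$, then $\delta^{BJ}$ is not minimax.*

*(ii) Let $1\le\kappa\le m$. Suppose that each error takes each of the values $\pm\sqrt\kappa$ with probability $1/(2\kappa)$ and is zero otherwise, so that the distribution belongs to $\mathcal P(1,\kappa)$. If $a\ge1-p$ and $a\ge m-3p+14-\kappa/36$, then $\delta^{BJ}$ is not minimax.*

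*(iii) There is a symmetric distribution with variance one and finite absolute moments of all orders below three such that, for independent errors with this distribution, $\delta^{BJ}$ is not minimax for any $m$, $p$ and $a$.*

Part (i) shows that the term $m-2v(p+1)$ in the upper bound (1.4) is exact. For $p=1$ the resulting necessary condition is $k\le2(m-2v)$, which is the bound of Bock [1] for normal errors with unequal variances. Part (ii) shows that the term $C_0\kappa$ has the correct order in $\kappa$. We do not claim that the lower bound on $a$ in (1.4) is sharp. That bound imposes no further restriction on proper priors.

### 3.3. Proofs

We first reduce the problem to a single row. Let $\ell=m-p+1$, and for $\theta\in\mathbb R^\ell$ put
$$\Theta_L=\begin{pmatrix}LI_{p-1}&0\\0&\theta^t\end{pmatrix}.$$
Let $z=(z_1,\dots,z_\ell)^t$ consist of the last $\ell$ errors in row $p$, and put $x=\theta+z$. Define
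$$\xi(s)=E[\chi_k^2\mid\chi_k^2<s],\qquad \phi(s)=\xi(s)/s .$$
Then $\phi(s)$ is the mean of the density proportional to $\lambda^{k/2-1}e^{-\lambda s/2}$ on $(0,1)$. It is positive, nonincreasing and at most $\min(1,k/s)$. By the Chebyshev and Markov inequalities,
$$0\le k-\xi(s)=\frac{E[\chi_k^2-k;\ \chi_k^2\ge s]}{\Pr(\chi_k^2<s)}\le\frac{2ks}{(s-k)^2}\le\frac{4k}s\qquad(s\ge4k). \tag{3.8}$$

We claim that
$$\lim_{L\to\infty}R(\delta^{BJ},\Theta_L)-mp=\Delta(\theta):=E\big[\phi(\|x\|^2)^2\|x\|^2-2\phi(\|x\|^2)z^tx\big]. \tag{3.9}$$
Fix $Z$ and let $L\to\infty$. Then $p-1$ eigenvalues of $S$ tend to infinity. Their contributions to $\Phi X$ have norms at most $k/\sqrt{f_\alpha}$ and so vanish. The smallest eigenvalue $f_p$ stays bounded.

Let $u$ be a unit eigenvector for $f_p$ with $u_p\ge0$. Since $X^tu$ is bounded, $u\to e_p$. Since $X(X^tu)=f_pu$ is bounded, the first $p-1$ coordinates of $X^tu$ tend to zero. Thus $u^tX\to(0,x^t)$ and $f_p\to\|x\|^2$. By the last assertion of Lemma 2.1, $\phi_p\to\phi(\|x\|^2)$ when $x\ne0$. Hence $\Phi X\to\phi(\|x\|^2)\,e_p(0,x^t)$ for every $x$, and (3.9) follows by dominated convergence.

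In each case it is therefore enough to find $\theta$ with $\Delta(\theta)>0$.

**Proof of Proposition 3.3(i).** After permuting rows and columns, we may assume that the first $p$ errors in row $p$ have variance $v$. Let $\theta=te_1$ with $t\to\infty$. The vector $\phi(\|x\|^2)x$ is bounded and $E\|z\|^3<\infty$, so the event $\|z\|>t/2$ contributes $o(t^{-2})$ to $\Delta$. On its complement, (3.8) gives
$$\phi(\|x\|^2)x=\frac kte_1+\frac k{t^2}(z-2z_1e_1)+O\Big(\frac{1+\|z\|^2}{t^3}\Big).$$
Since $Ez=0$, $E\|z\|^2=m-(p-1)v$ and $Ez_1^2=v$, it follows that
$$t^2\Delta(te_1)\to k\{k-2m+2v(p+1)\}>0. \qquad ■$$

**Proof of Proposition 3.3(ii).** By part (i) we may assume that $d=m-3p-1-a\ge0$. Then $m\le k=2(\ell-2)-d\le2m$. Take $\theta=te_1$ with $t=4\sqrt m$, and put $s=\|x\|^2$. We have $s\ge9m\ge4k$ and $z^tx\ge-4k$. By (3.8), $0\le k-\xi(s)\le1$, and so
$$\xi(s)\{\xi(s)-2z^tx\}\ge k(k-2z^tx-10).$$
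Consequently
$$\frac{\Delta(\theta)}k\ge-E\frac{d+12+2z_1^2}s-2tE\frac{z_1}s+2\sum_{j=2}^\ell E\frac{1-z_j^2}s .$$
The first term is at least $-(d+14)/(9m)$. The second is nonnegative by the symmetry of $z_1$. For $j\ge2$, the variable $s_j=s-z_j^2$ is independent of $z_j$, and $Es_j+\kappa\le18m$. By Jensen's inequality,
$$E\frac{1-z_j^2}s=(\kappa-1)E\frac1{s_j(s_j+\kappa)}\ge\frac{\kappa-1}{(18m)^2}.$$
Since $2(\ell-1)\ge m$ and $d\le\kappa/36-15$, we obtain
$$\frac{\Delta(\theta)}k\ge\frac1{9m}\Big(\frac{\kappa-1}{36}-d-14\Big)>0. \qquad ■$$

**Proof of Proposition 3.3(iii).** Put mass $\frac98r4^{-3r}$ at each of $\pm4^r$ for $r=1,2,\dots$, and put the remaining mass at zero. This distribution has the stated moments. Let $t=4^r$, $\theta=(t+1)e_1$ and $Y=\sum_{j\ge2}z_j^2$. Then
$$\Delta(\theta)\ge-2E\big[\phi(x_1^2+Y)(z_1x_1+Y)\big].$$

On the event $z_1=-t$ we have $x_1=1$. This event contributes $\frac94rt^{-3}E[\phi(1+Y)(t-Y)]$, which is asymptotic to a positive multiple of $rt^{-2}$ as $r\to\infty$.

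Off this event, $|x_1|\ge t/2$ and $\phi(x_1^2+Y)\le4k/t^2$. The term containing the factor $Y$ therefore contributes $O(t^{-2})$. For the term containing $z_1x_1$ there are two cases.

- If $|z_1|\ge t$, then $|z_1|\le2|x_1|$ and $|\phi(x_1^2+Y)z_1x_1|\le2k$. The contribution is $O(rt^{-3})$.
- If $|z_1|<t$, then $|z_1|\le t/4$. On this range the derivative of $x_1\phi(x_1^2+Y)$ in $x_1$ is at most $4k/t^2$, because $\phi$ is nonincreasing. Pairing $z_1$ with $-z_1$ shows that the contribution is at least $-8k/t^2$.

Hence $t^2\Delta(\theta)\to\infty$ as $r\to\infty$. ■
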